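# The Detection Boundary of Selective Tests of Clustered Equal Predictive Ability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective tests of clustered equal predictive ability estimate the long-run covariance matrix of $N$ units from $B$ basis functions. We ask how much power any such test can have, and answer the question for scalar loss differentials in the Gaussian experiment of fixed-$B$ theory. If two clusters lie $\Delta$ unit-level standard errors on either side of zero and $B=o(N)$, the detection boundary is $\Delta^2=\log(N/B)-\log\log(N/B)+O(1)$. Below it, every test that controls size conditionally on the ordered Panel Kmeans clusters has asymptotic power at most its level, even when almost all units are classified correctly. Above it, an explicit test that is valid for every covariance matrix is consistent. The test of Akgün, Pirotte, Urga and Yang has the same boundary. Its Euclidean and shrinkage versions have power below the boundary, and their worst-case selective size therefore tends to one. For fixed $\Delta$, conditional confidence intervals have length at least of order $\sqrt{N/B}$.

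## 1 Introduction

Following Gao, Bien and Witten (2024) and Chen and Witten (2023), inference on estimated clusters is often made conditionally on the output of the clustering algorithm. Akgün, Pirotte, Urga and Yang (2025) use this approach to test clustered equal predictive ability (C-EPA) after Panel Kmeans. To allow for arbitrary cross-sectional dependence, they decompose the data in the metric of the long-run covariance matrix, which they estimate from $B$ cosine transforms. Their theory holds $N$ fixed and lets $B$ grow.

Their simulations show an effect that this theory does not explain. In one design with $N=80$ and $T=200$, their homogeneity test has power 0.50. Power rises to 0.71 with a larger $B$, and to 0.92 when the estimated covariances are shrunk towards those of the Euclidean decomposition. With predetermined clusters, by contrast, a fixed $B$ costs only the difference between $F$ and $\chi^2$ critical values (Sun, 2013). Could a better covariance estimator, or a different test, remove the loss while keeping selective validity?

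The main contribution of this paper is to show that it cannot when $N$ is large relative to $B$, and to locate the separation at which power appears. We obtain four results.

First, for any number of clusters and any bounded standardized means, every selectively valid test is asymptotically powerless when $B\log^2N=o(N)$, provided the selected clusters are not small. This holds even if validity is required only for covariance matrices close to the identity.

Second, for two clusters at $\pm\Delta$, power is governed by
$$\Gamma_N=\sqrt{B/N}\,(1+\Delta)\,e^{\Delta^2/2}.$$
All valid tests are powerless if $\Gamma_N\to0$, and a valid test is consistent if $\Gamma_N\to\infty$.

Third, the test of Akgün et al. (2025) has exactly this boundary, and shrinkage crosses it only at the cost of selective validity.

Fourth, for fixed $\Delta$, conditional confidence intervals are longer than those for predetermined clusters by a factor of order at least $N/\sqrt B$.

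The mechanism involves a single unit. Suppose that a unit is assigned to the upper cluster although its mean lies far below the point that separates the clusters. Conditionally on the selection, it sits just above that point and has a very large error. A small correlation between this error and the difference of the cluster centers then separates the clusters just as a true difference would. The unit is hidden among its neighbors, and $B\ll N$ basis functions cannot reveal the correlation.

Earlier work treats unknown covariances in other settings. Yun and Barber (2023) and Chen and Gao (2026) give exact tests of a stronger null for independent observations. González-Delgado et al. (2023) show that the Euclidean construction requires compound symmetry. Akgün and Okui (2025) allow general dependence, with a known covariance matrix or with fixed $N$.

The closest negative results that we know are those of Kivaranovic and Leeb (2021) and Hoff and Tokdar (2025) on the infinite expected length of conditional intervals. Our bounds concern typical samples and are caused by covariance estimation. Bounding power by a mixture of null distributions is classical (see Elliott, Müller and Watson, 2015), and the use of one extreme unit recalls Bahadur and Savage (1956).

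Section 2 presents the framework, and Section 3 the assumptions and two lemmas. Section 4 derives the boundary. Section 5 covers confidence intervals, shrinkage and unordered clusters, and Section 6 concludes. The supplement contains all proofs.

*Notation.* $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms, and $e_i$ is the $i$th unit vector. The standard normal density and survival function are $\varphi$ and $\bar\Phi$. We write w.p.a.1 for "with probability approaching one".

## 2 Setup and Preliminaries

### 2.1 Testing framework and hypotheses

Let $Z_t\in\mathbb R^N$, $t=1,\dots,T$, collect scalar loss differentials with $\mathbb EZ_t=h/\sqrt T$. Put $X=\sqrt T\bar Z$ and $\Lambda_j=\sqrt{2/T}\sum_tZ_t\cos[\pi j(t-1/2)/T]$. The orthonormal series estimator of the long-run covariance matrix $\Xi$ is $\widehat\Xi=B^{-1}\sum_{j=1}^B\Lambda_j\Lambda_j'$. We work in the experiment
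$$X\sim\mathcal N(h,\Xi),\qquad\Lambda_1,\dots,\Lambda_B\sim\mathcal N(0,\Xi),\qquad\text{all independent.}\tag{1}$$

Under the functional central limit theorem of Akgün et al. (2025), this is the limit law as $T\to\infty$ for given $N$ and $B$. It is also exact for serially independent Gaussian panels. In that case, with $B=T-1$, the pair $(X,\Lambda)$ is an orthogonal transformation of the panel, so our bounds cover all tests based on the data.

The selection outcome $\hat s(X)=(\mathcal C_1,\dots,\mathcal C_K)$ is a partition of the units, with the clusters numbered in increasing order of their estimated centers. The number $K\ge2$ may be fixed or chosen from $X$. Let $n_k=|\mathcal C_k|$, and let $a_k$ have entries $\mathbf 1\{i\in\mathcal C_k\}/n_k$. For a scalar $\theta$, consider
$$\mathcal H_0(\theta):\ a_k'h=\theta\,\mathbf 1\{k=2\}\quad\text{for all }k.$$
The C-EPA hypothesis is $\mathcal H_0(0)$. Other values of $\theta$ are used only for confidence intervals.

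**Definition 1.** A test $\psi(X,\Lambda)\in[0,1]$ of $\mathcal H_0(\theta)$ is *selectively valid* at level $\alpha\in(0,1)$ over a set $\mathfrak X$ of positive definite matrices if
$$\mathbb E_{m,\Xi}\big[(\psi-\alpha)\mathbf 1\{\hat s=s\}\big]\le0\tag{2}$$
for every outcome $s$, every mean vector $m$ that satisfies $\mathcal H_0(\theta)$ for $s$, and every $\Xi\in\mathfrak X$.

This is the requirement of Fithian, Sun and Taylor (2014). A valid test of pairwise equality, of homogeneity, or of EPA in one cluster is also a valid test of $\mathcal H_0(0)$. Bounds on the power of C-EPA tests therefore apply to all of them. Most of our bounds need validity only over the small set
$$\mathfrak X_B=\{\Xi\succ0:\|\Xi-I_N\|_F\le B^{-1/2}\}.$$

For $K=2$, conditioning on the order means conditioning on the direction of the tested difference, as the truncated $\chi$ tests do. Section 5.3 removes this convention.

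### 2.2 Panel Kmeans margins

For a given outcome, let $\delta=a_2-a_1$, and let $\hat c=(a_1+a_2)'X/2$ be the cut point between the first two clusters. For $i\in\mathcal C_k$ with $k\in\{1,2\}$, define
$$g_i=(-1)^k\{e_i-(a_1+a_2)/2\},\qquad\gamma_i=g_i'X.$$
We call $\gamma_i$ the margin of unit $i$. Let $Q$ be the orthogonal projection that subtracts cluster means. Then
$$Qg_i=(-1)^k(e_i-a_k),\qquad g_i=Qg_i+\delta/2.\tag{3}$$

### 2.3 Truncated $\chi$ tests

For $K=2$, let $\hat\sigma^2=\delta'\widehat\Xi\delta$ and $D=\delta'X/\hat\sigma$. Given a shrinkage intensity $\omega\in[0,1]$, put
$$u_\omega=(1-\omega)\widehat\Xi\delta+\omega\hat\sigma^2\delta/\|\delta\|^2,\qquad\mathcal T_\omega=\{z\ge0:\hat s(X+(z-D)u_\omega/\hat\sigma)=\hat s(X)\}.$$
The $p$-value $p_\omega$ is the upper tail probability at $D$ of a $\chi_1$ variable truncated to $\mathcal T_\omega$. The test of Akgün et al. (2025) uses $p_0$. Their Euclidean variant uses $p_1$, and their shrinkage variant uses $p_{\hat\omega}$ with an estimated intensity $\hat\omega$.

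## 3 Assumptions and Two Useful Lemmas

Limits are taken as $N\to\infty$, and $B$, $h$ and $\Delta$ may depend on $N$. The generic constant $C$ does not depend on $N$. Probabilities and expectations without subscripts refer to (1) with $\Xi=I_N$. The first assumption is maintained throughout, and the other two describe alternatives.

**Assumption G1.** The map $\hat s$ is measurable. For every $x$ with distinct coordinates, $\hat s(x)$ satisfies $a_1'x<\dots<a_K'x$ and assigns each unit to a nearest center.

**Assumption S1.** $\max_i|h_i|\le C$, and for some $\varepsilon>0$ the event $\mathcal E=\{\min(n_1,n_2)\ge\varepsilon N\}$ holds w.p.a.1.

**Assumption S2.** $K=2$, $N$ is even and $1\le B\le N$. The first $N/2$ entries of $h$ equal $-\Delta$ and the others equal $\Delta$, where $0\le\Delta\le\log N$.

Assumption G1 covers the global Panel Kmeans minimizer. It also covers Lloyd's algorithm run to convergence from any number of initializations, held fixed. It gives $\gamma_i=|X_i-\hat c|>0$ almost surely.

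Under S2 we define $\mathcal E$ with $\varepsilon=1/3$. We also write $\lambda=N\varphi(\Delta)$ for the expected number of observations per unit length at the origin.

The first lemma reduces the power of all valid tests to the behavior of
$$V(R)=\mathbf 1_{\mathcal E}\sum_{i\in\mathcal C_1\cup\mathcal C_2}e^{-R\gamma_i},$$
a smoothed count of the units within distance $1/R$ of the cut point.

**Lemma 1.** *Suppose that $B/N\to0$ and that $R=R_N$ satisfies*
$$\sqrt B\,\{\|h\|+\sqrt N(1+|\theta|)\}/R\to0.$$
*Suppose also that there are weights $w=w_N(\hat s)\ge1$ such that $\mathbb E|V(R')/w-1|\to0$ for every sequence $R'$ with $R'/R\to1$. Then every sequence of tests of $\mathcal H_0(\theta)$ that are selectively valid at level $\alpha$ over $\mathfrak X_B$ has $\limsup\mathbb E\psi\le\alpha$.*

The condition on $V$ is unconditional, so the selection events of the algorithm need not be described. The second lemma verifies it for two clusters and collects further properties of the margins.

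**Lemma 2.** *Under Assumption S2, $\Pr(\mathcal E)\to1$ and the following hold.*

*(a) If $R\ge\sqrt N$ and $R/\lambda\to0$, then $\mathbb E|RV(R)/(2\lambda)-1|\to0$.*

*(b) If $\lambda\ge\sqrt N$, then for each fixed $k$ the $k$th smallest margin is $O_p(1/\lambda)$.*

*(c) If $\Delta\to\infty$, then $\delta'X/\Delta\to_p2$ and $\sum_i\gamma_i^{-2}=O_p(\lambda^2+N)$. Moreover, w.p.a.1,*
$$|\{i:\gamma_i\le t\}|\le Nt/(20\Delta)\quad\text{for all }0<t\le\Delta/2.\tag{4}$$

## 4 Power of Selective Tests with Unknown Clusters

### 4.1 Bounded heterogeneity

**Theorem 3.** *Suppose that Assumption S1 holds and $B\log^2N/N\to0$. Then every sequence of C-EPA tests that are selectively valid at level $\alpha$ over $\mathfrak X_B$ satisfies $\limsup\mathbb E\psi\le\alpha$.*

The bound on $h$ may be any constant, so the cluster centers can be of order $\sqrt N$ of their own standard errors away from zero. The theorem also covers equal nonzero means, against which the overall EPA test is consistent.

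### 4.2 A selective confidence interval for every $B$

Let $K=2$ and $N\ge3$. We measure a perturbation $u$ of the data by its largest relative effect on a margin,
$$\|u\|_X=\max_i|g_i'u|/\gamma_i.$$

Let $y_1<\dots<y_N$ be the sorted values of $X_i-\hat c$. For $1\le j<N$, let $\pi_j\in\mathbb R^N$ have its first $j$ entries equal to $1/(2j)$ and the others equal to $1/\{2(N-j)\}$. Thus $\pi_j'y$ is the midpoint of the two centers when the sample is split after $y_j$, and $\pi_{n_1}'y=0$. Put $t_j=y_j$ for $j>n_1$ and $t_j=-y_{j+1}$ for $j<n_1$. Define
$$\nu_j=|\pi_j'y|,\qquad A_j=\sum_l|\pi_{jl}-\pi_{n_1l}||y_l|,\qquad r=\min_{j\ne n_1}\frac{(t_j-\nu_j)_+}{t_j+A_j}\in[0,1].$$

**Lemma 4.** *(a) If $\|u\|_X<r$ and $X+u$ has distinct coordinates, then $\hat s(X+u)=\hat s(X)$.*

*(b) Under Assumption S2 with $\Delta\to\infty$, $r\ge1/2400$ w.p.a.1.*

Let $c_\alpha=150\alpha^{-3}\log(6/\alpha)$ and
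$$\mathcal I=\big\{\theta:|\delta'X-\theta|\le c_\alpha(\hat\sigma+\|\widehat\Xi\delta\|_X/r)\big\},$$
with $\mathcal I=\mathbb R$ if $r=0$. Also put $L_N=\sqrt{N/B}\,e^{-\Delta^2/2}$, so that $\Gamma_N=(1+\Delta)/L_N$.

**Proposition 5.** *(a) For all $B\ge1$, all $h$, all positive definite $\Xi$ and all outcomes $s$ of positive probability,*
$$\Pr\nolimits_{h,\Xi}(\delta'h\in\mathcal I\mid\hat s=s)\ge1-\alpha.$$

*(b) Under Assumption S2 with $\Delta\to\infty$, the length of $\mathcal I$ is $O_p(L_N+B^{-1/2})$.*

The construction combines the pivot of Lee et al. (2016) with a confidence bound for nuisance parameters, as in Berger and Boos (1994). Its purpose is to attain the boundary. The constant $c_\alpha$ is too conservative for routine use.

### 4.3 The main result

**Theorem 6.** *Suppose that Assumption S2 holds.*

*(a) If $\Gamma_N\to0$, every sequence of C-EPA tests that are selectively valid at level $\alpha$ over $\mathfrak X_B$ satisfies $\limsup\mathbb E\psi\le\alpha$.*

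*(b) The test $\psi=\mathbf 1\{0\notin\mathcal I\}$ is selectively valid at level $\alpha$ over all positive definite matrices. If $\Gamma_N\to\infty$, then $\mathbb E\psi\to1$.*

When $B=o(N)$, the two cases correspond to
$$\Delta^2-\log(N/B)+\log\log(N/B)\to-\infty\quad\text{and}\quad\to+\infty.$$
For $B=N^\beta$ with $0\le\beta<1$, the boundary is $\Delta^2\sim(1-\beta)\log N$. By comparison, a test with predetermined clusters is consistent once $N\Delta^2\to\infty$. The share of misclassified units vanishes once $\Delta\to\infty$, and exact recovery requires $\Delta^2$ of about $2\log N$. Consistent clustering is therefore not sufficient for selective power, and exact recovery is not necessary.

The next result shows that the test of Akgün et al. (2025) has the same boundary.

**Proposition 7.** *Suppose that Assumption S2 holds.*

*(a) If $\Gamma_N\to0$, then $p_0$ converges in distribution to the uniform law on $(0,1)$.*

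*(b) If $\Delta\to\infty$ and $(1-\hat\omega)/\Gamma_N\to_p0$, then $p_{\hat\omega}\to_p0$. In particular, $p_0\to_p0$ if $\Gamma_N\to\infty$.*

Part (a) needs its own proof, since we do not claim that the test based on $p_0$ satisfies Definition 1 for finite $B$.

**Remark 1.** The bounds use (2) at nulls under which one unit has a large mean and the observed outcome is very unlikely. They do not apply to tests that are valid only when $h=0$, or to tests that control the error rate only on average over outcomes. Nor do they apply to sample splitting or randomized selection, for which Assumption G1 fails.

## 5 Extensions

### 5.1 The length of confidence intervals

**Corollary 8.** *Suppose that Assumption S2 holds and $\Gamma_N\to0$. Let $\mathcal J$ be any interval for $\delta'h$ whose coverage conditional on $\hat s$ is at least $1-\alpha$ for all means and all $\Xi\in\mathfrak X_B$. Then, for every positive sequence $\theta_N=o(L_N)$,*
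$$\liminf\Pr\{\operatorname{length}(\mathcal J)\ge\theta_N\}\ge1-2\alpha.$$
*If also $\Delta\to\infty$, the interval $\mathcal I$ has length $O_p(L_N)$, so this order is optimal for $\alpha<1/2$.*

For fixed $\Delta$, the lower bound in the units of the loss differentials is of order $\sqrt{N/(BT)}$, which increases with $N$. With predetermined clusters the length is of order $1/\sqrt{NT}$.

### 5.2 The size of the Euclidean and shrinkage tests

**Corollary 9.** *Let $K=2$, $N$ be even and $B/N\to0$. Suppose that, for some $\varepsilon_N\to0$, we have $1-\hat\omega=O_p(\varepsilon_N)$ along every sequence satisfying Assumption S2. Then*
$$\sup\Pr\nolimits_{m,\Xi}(p_{\hat\omega}\le\alpha\mid\hat s=s)\to1,$$
*where the supremum is over outcomes $s$, means $m$ satisfying C-EPA for $s$, and $\Xi\in\mathfrak X_B$.*

The condition holds for the Euclidean test, for which $\hat\omega=1$. For $B\ge2$ it also holds for the shrinkage intensity of Akgün et al. (2025), when the variance in its numerator is the unbiased sample estimate (see the proof). The corollary does not conflict with their size simulations, which average over outcomes at $h=0$.

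### 5.3 Conditioning on the unordered partition

For $K=2$, let $\bar s$ denote the outcome $s$ with its order reversed. Conditioning on the partition alone replaces $\mathbf 1\{\hat s=s\}$ in (2) by $\mathbf 1\{\hat s\in\{s,\bar s\}\}$. This requirement is weaker, and the nulls used for Lemma 1 no longer suffice, because they favor the reversed order. A second hidden feature of the covariance matrix excludes that order.

**Theorem 10.** *Suppose that Assumption S2 holds, $\Gamma_N\to0$ and $B=o(N^{2/3})$. Every sequence of C-EPA tests that have level $\alpha$ conditionally on the unordered partition, for all positive definite $\Xi$, satisfies $\limsup\mathbb E\psi\le\alpha$.*

The test of Theorem 6(b) is also valid in this weaker sense. The boundary is therefore unchanged when $B=o(N^{2/3})$.

## 6 Conclusions

After Panel Kmeans, the number of basis functions determines whether selective inference has any power. With two clusters and $B=o(N)$, the required squared separation is $\log(N/B)-\log\log(N/B)$, up to a bounded term. The decomposition in the metric of $\widehat\Xi$ has power above this boundary, and no selectively valid test has nontrivial power below it.

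Our results concern scalar loss differentials in the Gaussian experiment (1). We have not treated several testing functions, joint asymptotics in $N$ and $T$ for non-Gaussian panels, or unordered conditioning when $B$ is of order $N^{2/3}$ or larger.

---

# Supplement

Section S.1 studies the estimated cut point, and Section S.2 proves the results of the paper. We write $G=X-h$. Inequalities in asymptotic arguments are claimed for all large $N$.

## S.1 Location of the Cut Point

Suppose that $c$ is not a data point and has data on both sides. Let $\hat\mu(c)$ be the midpoint of the mean of the $X_i$ below $c$ and the mean of those above $c$. The function $\hat\mu$ is nondecreasing, and for $K=2$ Assumption G1 gives $\hat\mu(\hat c)=\hat c$ almost surely. Put $\tilde X_i=\min(X_i,\Delta+1)$.

**Lemma S.1.** *Suppose that Assumption S2 holds.*

*(a) We have $\hat c=O_p(N^{-1/2})$ and $\Pr(\mathcal E)\to1$. W.p.a.1, $\hat\mu(c)/c\le0.99$ wherever it is defined with $|c|\ge1$. For $0<t\le1$,*
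$$\Pr(|\hat c|\ge t,\ \mathcal E)\le Ce^{-Nt^2/C}+Ce^{-N^{1/6}}.\tag{S.1}$$

*(b) There is an event $\mathcal D$ with $\Pr(\mathcal D^c)\le e^{-N/C}$ such that, for every measurable $F\ge0$,*
$$\mathbb E\big[F(\tilde X,\hat c)\mathbf 1\{|\hat c|<1\}\mathbf 1_{\mathcal D}\big]\le C\sqrt N\int_{-1}^1\mathbb EF(\tilde X,c)\,dc.\tag{S.2}$$

*Proof.* Part (a) takes three steps.

*Step 1: the population midpoint.* Let $Y$ have the average density of the $X_i$,
$$f(x)=\tfrac12\{\varphi(x-\Delta)+\varphi(x+\Delta)\}=\varphi(\Delta)e^{-x^2/2}\cosh(\Delta x).\tag{S.3}$$
For $t>0$, put $p=\Pr(Y>t)$, $\bar p=1-2p$, $\mu_+=\mathbb E(Y\mid Y>t)$ and $\mu_-=\mathbb E(Y\mid Y\le t)$. Since $\mathbb EY=0$, the midpoint $\mu=(\mu_++\mu_-)/2$ equals $\mu_+\bar p/(1+\bar p)$.

Let $H(z)$ be the mean of a $\mathcal N(z,1)$ variable conditioned to be positive, an increasing function of $z$. The conditional second moment is $1+zH(z)$, so $H^2\le1+zH$. For $z\ge0$ this gives
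$$H(z)\le z/2+\sqrt{1+z^2/4}\le\min(1+z,\ e^{z/2}).$$
Take $z=(\Delta-t)_+$. The difference $\mu_+-t$ is a convex combination of $H(\Delta-t)$ and $H(-\Delta-t)$, so it is at most $H(z)$. Also $\bar p\le2t\varphi(z)$, and $2\varphi(z)e^{z/2}\le\sqrt{2/\pi}\,e^{1/8}<0.91$. Hence
$$0\le\mu/t\le(\bar p+0.91)/(1+\bar p)\le0.96.$$

*Step 2: the sample midpoint at a fixed $t$.* Since $\mu_+\ge\mathbb E|Y|\ge\Delta$, Step 1 gives $|\mu_+-\Delta|\le t+1$ and $|\mu_-+\Delta|\le2t+1$. Moreover $\big||X_i|-\Delta\big|\le|G_i|$. It follows that
$$(X_i-\mu_+)\mathbf 1\{X_i>t\}\quad\text{and}\quad(X_i-\mu_-)\mathbf 1\{X_i\le t\}$$
are bounded in absolute value by $|G_i|+4t+1$. Each of their sums over $i$ has mean zero and is therefore sub-Gaussian with variance proxy $CN(1+t)^2$.

By Hoeffding's inequality, each side of $t$ contains at least $Np/2$ units, except with probability $2e^{-Np^2/2}$. Thus
$$\Pr\{\hat\mu(t)\text{ is undefined or exceeds }0.98t\}\le4\exp\{-Np^2\min(t,1)^2/C\}.\tag{S.4}$$

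*Step 3: uniformity.* Let $t^*=\Delta+0.9\sqrt{\log N}$ and $N^{-1/2}\le t\le1$. Apply (S.4) at the points $0.99^jt^*$, $j\ge0$, that are at least $t$. There are $O(\log\log N)$ such points above one, and at each of them $p\ge N^{-0.41}$. At the remaining points $p\ge\bar\Phi(1)/2$. The sum of the bounds is therefore at most the right side of (S.1). Outside these events, monotonicity gives $\hat\mu(c)\le0.99c$ on $[t,t^*]$, so $\hat c\notin[t,t^*]$.

The event $\{\hat c>t^*\}\cap\mathcal E$ requires $N/3$ units above $t^*$, which has probability at most $e^{-N/C}$. The negative half-line is symmetric. This proves (S.1), which is trivial for $t<N^{-1/2}$.

Finally, w.p.a.1, for all $c>t^*$ at which it is defined,
$$\hat\mu(c)\le\tfrac12\Big(N^{-1}\sum_iX_i+\max_iX_i\Big)\le\tfrac12\big(1+\Delta+1.5\sqrt{\log N}\big)\le0.99c.$$
This gives the claim on $\hat\mu(c)/c$, and also $\hat c=O_p(N^{-1/2})$. The expected numbers of units above $0.1$ and below $-0.1$ are each at least $0.46N$, so $\Pr(\mathcal E)\to1$.

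For part (b), let $\mathcal D$ be the event that $G_i>1$ for at least $N/20$ of the units $i>N/2$. It is determined by $\tilde X$, and Hoeffding's inequality bounds $\Pr(\mathcal D^c)$. Condition on $\tilde X$. The coordinates above $\Delta+1$ are then independent truncated normal variables, which have log-concave densities.

The data divide $(-1,1)$ into intervals $I$ that are determined by $\tilde X$. On each interval where it is defined, $\hat\mu$ is a constant $\hat\mu_I$. This constant is a function of $\tilde X$ plus $\sum_iX_i\mathbf 1\{X_i>\Delta+1\}/(2n_I)$, where $n_I\le N$ is the number of units above $I$. On $\mathcal D$, it has a log-concave conditional density and conditional variance at least $1/(CN)$.

A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). The conditional density of $\hat\mu_I$ is thus at most $C\sqrt N$. Since $\hat c\in I$ implies $\hat c=\hat\mu_I$,
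$$F(\tilde X,\hat c)\mathbf 1\{|\hat c|<1\}\le\sum_IF(\tilde X,\hat\mu_I)\mathbf 1\{\hat\mu_I\in I\}.$$
Taking expectations gives (S.2). ∎

Lemma S.1 yields a *transfer principle*. Suppose that events $\mathcal A_c$, defined by $(\tilde X,c)$, have probability at most $\eta$ for all $|c|\le N^{-1/4}$. Then, for each fixed $M$,
$$\Pr(\mathcal A_{\hat c})\le CM\eta+\Pr(\sqrt N|\hat c|>M)+o(1).$$
Hence $O_p$ bounds and w.p.a.1 statements that hold uniformly over deterministic $|c|\le N^{-1/4}$ also hold at $c=\hat c$.

## S.2 Proofs of the Results in the Main Text

**Proof of Lemma 1.** Put $\rho=\{\|h\|+\sqrt N(1+|\theta|)\}/R+N^{-1/2}$, so that $\sqrt B\rho\to0$. Fix an outcome $s$ with $\min(n_1,n_2)\ge\varepsilon N$ and a unit $i\in\mathcal C_1\cup\mathcal C_2$, and write $g=g_i$. By (3), $\|\delta\|\le C\rho$ and $\|g\|\to1$. All bounds below are uniform in $s$ and $i$.

*Step 1: a tilted law.* Let $m$ be any vector with
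$$\|m+Rg\|\le C\rho R.\tag{S.5}$$
Then $\kappa=-g'm\ge R/2$. Define
$$b=(h-Rg-m)/\kappa,\qquad\Theta=I_N-gb'-bg'.$$
We have $\|b\|\le C\rho$ and $\|\Theta-I_N\|_F\le C\rho$, so $\Theta^{-1}\in\mathfrak X_B$. Moreover,
$$\Theta m=m-g(b'm)+\kappa b=h-Rg-g(b'm).$$
The density of $\mathcal N(m,\Theta^{-1})$ with respect to $\mathcal N(h,I_N)$ is therefore a positive multiple of
$$q(x)=\exp\{-(g'x)[R-b'(x-m)]\}.$$

Note that $|b'm|\le C\rho R$. If $g'x\ge0$ and $\|x\|\le R$, then $q(x)$ lies between $e^{-R_+g'x}$ and $e^{-R_-g'x}$, where $R_\pm=R(1\pm C\rho)$. Whenever $g'x\ge0$, we also have $q(x)\le e^{(g'x)(b'x)}\le e^{\|x\|^2/16}$. On $\{\hat s=s\}$ it follows that
$$|q(X)-e^{-R\gamma_i}|\le e^{-R_-\gamma_i}-e^{-R_+\gamma_i}+\zeta,\qquad\zeta=e^{\|X\|^2/16}\mathbf 1\{\|X\|>R\}.\tag{S.6}$$
The last term is negligible, since
$$\mathbb E\zeta\le e^{-R^2/16}\,\mathbb Ee^{\|X\|^2/8}\le e^{-R^2/16+\|h\|^2/4}\,2^{N/2}\le e^{-N}.$$

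*Step 2: the cosine transforms.* Consider two centered normal laws with precision matrices $A\succeq I_N$ and $A-E$, where $\|E\|_F\le1/2$. Let $\beta_l$ be the eigenvalues of $A^{-1/2}EA^{-1/2}$. The Kullback–Leibler divergence of the first law from the second is
$$\tfrac12\sum_l\{-\beta_l-\log(1-\beta_l)\}\le\tfrac12\sum_l\beta_l^2\le\tfrac12\|E\|_F^2.$$
By Pinsker's inequality, the $L^1$ distance between their $B$-fold products is at most $\sqrt B\|E\|_F$. In particular, the likelihood ratio $\ell(\Lambda)$ of $\mathcal N(0,\Theta^{-1})^{\otimes B}$ to $\mathcal N(0,I_N)^{\otimes B}$ satisfies $\mathbb E\ell=1$ and $\mathbb E|\ell-1|\le C\sqrt B\rho$.

*Step 3: mixing over units.* Choose $m=-RQg_i+\theta n_2a_2$. It satisfies $\mathcal H_0(\theta)$ for $s$, and (3) shows that it satisfies (S.5). Denote the resulting functions by $q_{s,i}$ and $\ell_{s,i}$. Inequality (2) becomes
$$\mathbb E\big[(\psi-\alpha)\mathbf 1\{\hat s=s\}\,q_{s,i}(X)\,\ell_{s,i}(\Lambda)\big]\le0.$$
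Divide by $w(s)$ and sum over $i$ and $s$. With $W=\mathbf 1_{\mathcal E}\,w^{-1}\sum_iq_{\hat s,i}\ell_{\hat s,i}$, we obtain $\mathbb E[(\psi-\alpha)W]\le0$. Since $|\psi-\alpha|\le1$,
$$\mathbb E\psi-\alpha\le\mathbb E|W-1|.$$
Because $\Lambda$ is independent of $X$, (S.6) and Step 2 give
$$\mathbb E\Big|W-\frac{V(R)}w\Big|\le\mathbb E\frac{V(R_-)-V(R_+)}w+Ne^{-N}+C\sqrt B\rho\;\mathbb E\frac{V(R)}w.$$
The right side tends to zero by the assumption on $V$, and so does $\mathbb E|V(R)/w-1|$. ∎

**Proof of Lemma 2.** Lemma S.1 gives $\Pr(\mathcal E)\to1$. Statements about a deterministic $c$ below are uniform over $|c|\le N^{-1/4}$.

(a) Put $w=2\lambda/R$, which tends to infinity. We have $\Delta N^{-1/4}\to0$ and $\Delta/R\to0$. By (S.3) and dominated convergence, $\sum_ie^{-R|X_i-c|}$ has mean $w\{1+o(1)\}$, and its variance is at most its mean. Replacing $X$ by $\tilde X$ changes the sum by at most $Ne^{-R/2}$. Hence
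$$F(\tilde X,c)=\Big|w^{-1}\sum_ie^{-R|\tilde X_i-c|}-1\Big|$$
satisfies $\mathbb EF^2\le\eta_N$ for some $\eta_N\to0$.

Let $\mathcal G=\mathcal E\cap\mathcal D\cap\{|\hat c|\le N^{-1/4}\}$. By the Cauchy–Schwarz inequality and (S.2),
$$\big\{\mathbb E[F(\tilde X,\hat c)\mathbf 1_{\mathcal G}]\big\}^2\le\mathbb E[(1+N\hat c^2)\mathbf 1_{\mathcal G}]\cdot C\sqrt N\int_{\mathbb R}\frac{\eta_N\,dc}{1+Nc^2}\le C\eta_N,$$
where (S.1) bounds the first factor. On $\mathcal E\setminus\mathcal G$, which has probability $o(1/N)$, we have $|V(R)/w-1|\le N$. On $\mathcal E^c$ this quantity equals one. Part (a) follows.

(b) For fixed $M$, the number of units within $M/\lambda$ of $c$ has mean $2M\{1+o(1)\}$ and variance at most its mean. Apply Chebyshev's inequality and the transfer principle.

(c) The margins average to $\delta'X/2$ in each cluster. Hence $|\delta'X/2-\Delta|\le|\hat c|+N^{-1}\sum_i|G_i|=O_p(1)$, which gives the first claim.

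Next, $f(x)\le C\varphi(\Delta)$ for $|x|\le2/\Delta$, and $f(x)\le\varphi(\Delta-|x|)$ for $|x|\le\Delta$. Fix $\eta\in(0,1)$ and put $\tau=\eta/(\lambda+\sqrt N)$. The probability that some $X_i$ lies within $\tau$ of $c$ is at most $C\eta$. Splitting the range of $|X_i-c|$ at $1/\Delta$ and at $1$ gives
$$\mathbb E\sum_i\frac{\mathbf 1\{|X_i-c|>\tau\}}{(X_i-c)^2}\le\frac{C\lambda}\tau+2N\Delta^2\varphi(\Delta-2)+N\le\frac{C(\lambda^2+N)}\eta.$$
Thus $\sum_i(X_i-c)^{-2}=O_p(\lambda^2+N)$. Replacing $X$ by $\tilde X$ changes this sum by at most $N$, so the transfer principle applies.

Finally, suppose that (4) fails with $|X_i-c|$ in place of $\gamma_i$. Then, for some $j\ge1$, at least $j$ units lie within $\min(20j\Delta/N,\Delta/2)$ of $c$. The expected number of such units is at most $j\eta_N'$, where $\eta_N'=40\Delta\varphi(\Delta/2-1)\to0$. By independence, the probability of failure is at most
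$$\sum_{j\ge1}(j\eta'_N)^j/j!\le\sum_{j\ge1}(e\eta_N')^j\to0.$$
The event depends only on $(\tilde X,c)$, so the transfer principle gives (4). ∎

**Proof of Theorem 3.** Take $R=(N/\log N)(B\log^2N/N)^{1/4}$. Then $\sqrt{BN}/R\to0$ and $R\log N/N\to0$.

Let $f_N$ and $F_N$ be the average density and distribution function of the $X_i$, and let $\hat F_N$ be their empirical distribution function. Uniformly in $N$, $f_N$ is Lipschitz, at most $0.4$, and bounded away from zero on compact sets. Choose $C_0$ with $F_N(-C_0)<\varepsilon/2$ and $F_N(C_0)>1-\varepsilon/2$.

Let $R'/R\to1$. There is $\eta_N\to0$ such that, with probability $1-O(N^{-2})$,
$$\sup_c|\hat F_N(c)-F_N(c)|\le\eta_N,\qquad\sup_{|c|\le C_0}\Big|\frac{R'}{2N}\sum_{i=1}^Ne^{-R'|X_i-c|}-f_N(c)\Big|\le\eta_N.$$
The first bound follows from Hoeffding's inequality at the $j/N$ quantiles of $F_N$. For the second, the bias is $O(1/R)$. Bernstein's inequality bounds the probability of a deviation $\eta\le1$ at a given $c$ by $2\exp\{-\eta^2N/(CR)\}$, and $N/R\gg\log N$. A union bound over a grid of mesh $N^{-3}$ suffices, since the Lipschitz constant is $O(N^2)$.

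Suppose that these bounds and $\mathcal E$ hold. Then $\hat F_N(\hat c)=n_1/N\in[\varepsilon,1-\varepsilon]$, so $|\hat c|\le C_0$ and $|\hat c-F_N^{-1}(n_1/N)|\le C\eta_N$. Units outside $\mathcal C_1\cup\mathcal C_2$ lie above all of $\mathcal C_2$, hence at distance at least $\varepsilon$ from $\hat c$. They contribute at most $Ne^{-\varepsilon R'}=o(1)$ to the sum. Thus $V(R')/w=1+o(1)$ uniformly, with
$$w=(2N/R)\,f_N\{F_N^{-1}(n_1/N)\}.$$
Set $w=1$ outside $\mathcal E$. Since $V(R')/w\le N$ always and $V(R')=0$ outside $\mathcal E$, we obtain $\mathbb E|V(R')/w-1|\to0$. Lemma 1 completes the proof. ∎

**Proof of Lemma 4.** (a) Let $\eta=\|u\|_X<r\le1$. Center $X+u$ at the midpoint of its two centers under the observed partition. The $i$th centered value differs from $X_i-\hat c$ by at most $\eta|X_i-\hat c|$, so no sign changes. The maps $y\mapsto y\pm\eta|y|$ are increasing. The sorted centered values $\tilde y$ therefore satisfy $|\tilde y_l-y_l|\le\eta|y_l|$, and $\pi_{n_1}'\tilde y=0$. For $j>n_1$,
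$$\pi_j'\tilde y=\pi_j'y+(\pi_j-\pi_{n_1})'(\tilde y-y)\le\nu_j+\eta A_j<(1-\eta)t_j\le\tilde y_j.$$
The split after $\tilde y_j$ thus fails to assign that unit to its nearest center. The case $j<n_1$ is symmetric. Every outcome allowed by Assumption G1 is a split of the sorted sample, so only the observed one remains.

(b) Work on the event on which $\mathcal E$ and (4) hold, $d=\delta'X/2\le2\Delta$, $|\hat c|\le1$, and $\hat\mu(c)/c\le0.99$ for $|c|\ge1$. This event holds w.p.a.1. By symmetry, take $j=n_1+J$ with $J\ge1$, so that $\nu_j=\pi_j'y$.

In $A_j$, the terms $l\le n_1$ sum to $Jd/(2j)$. The terms $n_1<l\le j$ sum to at most $3Jt_j/(2N)$. The remaining terms sum to $J/(2n_2)$ times the mean of $y_{j+1},\dots,y_N$, and this mean is at most $2\nu_j+d$. Hence
$$\nu_j\le A_j\le\frac{3J}{2N}(2d+t_j+2\nu_j).$$

If $t_j\ge\Delta/2$, let $c$ decrease to $\hat c+t_j$ in the bound on $\hat\mu$. This gives $\hat c+\nu_j\le0.99(\hat c+t_j)$, so $\nu_j\le0.995t_j$. Since $J\le2N/3$, we also have $A_j\le11t_j$. The ratio defining $r$ is then at least $1/2400$.

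If $t_j<\Delta/2$, then (4) gives $3J/(2N)\le3t_j/(40\Delta)$. Thus $A_j\le0.34t_j+0.075A_j$, so $\nu_j\le A_j\le t_j/2$. The ratio is then at least $1/3$. ∎

**Proof of Proposition 5.** We first record a bound. Suppose that $0<\tau\le x$ and that a set $\mathcal T$ contains $(x-\tau,x)$ up to a null set. Since $\bar\Phi(x)e^{x^2/2}$ is decreasing, a standard normal variable $G_0$ satisfies
$$\Pr(G_0\ge x\mid G_0\in\mathcal T)\le\bar\Phi(x)/\bar\Phi(x-\tau)\le e^{-\tau x/2}.\tag{S.7}$$

(a) Here probabilities are taken under $(h,\Xi)$, conditionally on $\hat s=s$. Put $\sigma^2=\delta'\Xi\delta$, $v=\Xi\delta/\sigma$ and $D^\circ=\delta'(X-h)/\sigma$. Given $X-D^\circ v$, the variable $D^\circ$ is standard normal truncated to the values that produce $s$. Its two conditional tail probabilities are therefore uniform.

By Lemma 4(a), the truncation set contains all but finitely many points within $\tau=r/\|v\|_X$ of $D^\circ$. Let $k_\alpha=2\log(6/\alpha)>1$. Applying (S.7) to each tail gives
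$$\Pr\{|D^\circ|\min(\tau,|D^\circ|)\ge k_\alpha\}\le2e^{-k_\alpha/2}=\alpha/3.$$
Outside this event,
$$|\delta'(X-h)|\le k_\alpha(\sigma+\|\Xi\delta\|_X/r).\tag{S.8}$$

Now condition on $X$, which leaves the law of $\Lambda$ unchanged. Since $B\hat\sigma^2/\sigma^2\sim\chi^2_B$, Chernoff's bound gives
$$\Pr(\hat\sigma\le\alpha\sigma/5)\le(e\alpha^2/25)^{B/2}\le\alpha/3.$$

Let $i$ attain the maximum in $\|\Xi\delta\|_X$, and put $\beta=g_i'\Xi\delta/\sigma^2$. This is nonzero because $\delta$ is a linear combination of the $g_l$. Given the $\delta'\Lambda_j$, the regression coefficient $\hat\beta=g_i'\widehat\Xi\delta/\hat\sigma^2$ is normal with mean $\beta$. Any normal density is at most $\varphi(1)/x$ at distance $x$ from its mean. Hence
$$\Pr(|\hat\beta|\le\alpha|\beta|/3)\le\frac{2(\alpha/3)\varphi(1)}{1-\alpha/3}\le\frac\alpha3.$$
Outside these two events, $\sigma\le5\hat\sigma/\alpha$ and $\|\Xi\delta\|_X\le75\alpha^{-3}\|\widehat\Xi\delta\|_X$. Substituting in (S.8) proves (a).

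(b) On $\mathcal E$, we have $\|g_i\|\le C$ and $g_i'\delta=\|\delta\|^2/2\le3/N$. Thus $\hat\sigma=O_p(N^{-1/2})$. Since $B\le N$,
$$\mathbb E[(g_i'\widehat\Xi\delta)^2\mid X]=(g_i'\delta)^2+\frac{\|g_i\|^2\|\delta\|^2+(g_i'\delta)^2}B\le\frac C{NB}.$$
Bound the squared maximum in $\|\cdot\|_X$ by the sum of squares, and use Lemma 2(c). This gives
$$\|\widehat\Xi\delta\|_X=O_p\{(\lambda+\sqrt N)/\sqrt{NB}\}=O_p(L_N+B^{-1/2}).\tag{S.9}$$
Lemma 4(b) completes the proof. ∎

**Proof of Theorem 6.** (a) We prove the claim for $\mathcal H_0(\theta)$ with any $\theta=o(L_N)$. Put $\eta_N=(1+\Delta+|\theta|)/L_N$, which tends to zero, and $R=\lambda\sqrt{\eta_N}$. Since $\lambda=\sqrt{NB}\,L_N/\sqrt{2\pi}$,
$$\sqrt B\{\|h\|+\sqrt N(1+|\theta|)\}/R=\sqrt{2\pi\eta_N}\to0.$$
Also $R/\sqrt N\to\infty$, $R/\lambda\to0$ and $B/N\le\Gamma_N^2\to0$. By Lemma 2(a), Lemma 1 applies with $w=2\lambda/R$.

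(b) Validity is Proposition 5(a). Since $B\le N$, $\Gamma_N\to\infty$ implies $\Delta\to\infty$ and $L_N=o(\Delta)$. The interval $\mathcal I$ then has length $o_p(\Delta)$, and its center is $2\Delta\{1+o_p(1)\}$. ∎

**Proof of Proposition 7.** (a) Write
$$v=\widehat\Xi\delta/\hat\sigma=\hat\sigma\delta/\|\delta\|^2+\xi/\sqrt B.$$
Given $X$ and the $\delta'\Lambda_j$, we have $\xi\sim\mathcal N(0,I_N-\delta\delta'/\|\delta\|^2)$. The ratio $\hat\sigma/\|\delta\|$ and its reciprocal are $O_p(1)$. Consequently $D$, $\|v\|$ and $v'G$ are all $O_p\{\sqrt N(1+\Delta)\}$.

Let $\tau$ be the essential supremum of $|z-D|$ over $\mathcal T_0$. By Assumption G1, almost every $z\in\mathcal T_0$ satisfies $\gamma_i+(z-D)g_i'v\ge0$ for all $i$. Consider the $k$ units with the smallest margins. By (3) and $B/N\to0$, the variables $\sqrt B\,g_i'v$ for these units converge to independent standard normals.

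Except with probability $2(0.85)^k+o(1)$, one of these variables exceeds $1$ and another is below $-1$. In that case $\tau$ is at most $\sqrt B$ times the $k$th smallest margin. Since $k$ is arbitrary, Lemma 2(b) gives $\tau=O_p(\sqrt B/\lambda)$. Equivalently, $\tau\sqrt N(1+\Delta)=O_p(\Gamma_N)$.

Given $\Lambda$, $\hat s$ and $U=X-Dv$, the true density of $D$ is proportional to $\exp(-\|U+zv-h\|^2/2)$ on $\mathcal T_0$. Its upper tail probability $p^*$ at $D$ is exactly uniform. The $p$-value $p_0$ uses $e^{-z^2/2}$ instead. The logarithm of the ratio of the two densities varies over $\mathcal T_0$ by at most
$$2\tau(|v'G|+D)+\tau^2(\|v\|^2+1)=o_p(1).$$
Hence $p_0/p^*\to_p1$.

(b) The vector $\delta$ is the sum of the averages of $g_i$ over the two clusters, so $|\delta'u|\le\|u\|_X\,\delta'X$ for every $u$. Since $\delta'u_\omega=\hat\sigma^2$, it follows that $\tau=r\hat\sigma/\|u_\omega\|_X\le D$. Lemma 4(a) and (S.7) give
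$$p_\omega\le\exp\{-r\,\delta'X/(2\|u_\omega\|_X)\}.$$
By Lemma 2(c), $\big\|\hat\sigma^2\delta/\|\delta\|^2\big\|_X=\hat\sigma^2/(2\min_i\gamma_i)=O_p(1)$. Together with (S.9), this yields
$$\|u_{\hat\omega}\|_X=(1-\hat\omega)O_p(L_N)+O_p(1)=o_p(\Delta).$$
Lemmas 2(c) and 4(b) now give $p_{\hat\omega}\to_p0$. ∎

**Proof of Corollary 8.** The test $\mathbf 1\{\theta\notin\mathcal J\}$ is selectively valid for $\mathcal H_0(\theta)$. By the proof of Theorem 6(a), $\mathcal J$ contains each of $0$ and $\theta_N$ with probability at least $1-\alpha-o(1)$. It thus contains both with probability at least $1-2\alpha-o(1)$. The last claim follows from Proposition 5(b), since $L_N\to\infty$. ∎

**Proof of Corollary 9.** Choose $\Delta$ so that $\Gamma_N=\max\{\varepsilon_N^{1/2},(B/N)^{1/4}\}$. Then Assumption S2 holds, $\Delta\to\infty$, $\Gamma_N\to0$ and $\varepsilon_N/\Gamma_N\to0$. By Proposition 7(b), the power of the test tends to one. Suppose that the supremum were at most some $\alpha'<1$ along a subsequence. Theorem 6(a) at level $\alpha'$ would then bound the limiting power by $\alpha'$, a contradiction.

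It remains to verify the condition for the estimated intensity
$$\hat\omega=\min\Bigg\{1,\ \frac{\sum_j\|\Lambda_j\Lambda_j'\delta-\widehat\Xi\delta\|^2/\{B(B-1)\}}{\big\|\widehat\Xi\delta-\hat\sigma^2\delta/\|\delta\|^2\big\|^2}\Bigg\}.$$
With $\xi$ as in the proof of Proposition 7, the denominator is $\hat\sigma^2\|\xi\|^2/B=(N\hat\sigma^2/B)\{1+o_p(1)\}$. Since $\max_j|\|\Lambda_j\|^2/N-1|\to_p0$ and $B/N\to0$, the sum in the numerator is
$$\sum_j(\delta'\Lambda_j)^2\|\Lambda_j\|^2-B\|\widehat\Xi\delta\|^2=N\hat\sigma^2(B-1)\{1+o_p(1)\}.$$
Thus $\hat\omega\to_p1$. By rotation invariance, the law of $\hat\omega$ under $\Xi=I_N$ does not depend on $\delta$ or $h$. A single sequence $\varepsilon_N$ therefore suffices. ∎

**Proof of Theorem 10.** Take $R$ and $w$ as in the proof of Theorem 6(a), and $\rho$ as in the proof of Lemma 1, all with $\theta=0$.

*Step 1: a hidden direction.* Fix $s$ with $\min(n_1,n_2)\ge N/3$. Form $N'=\lceil N/3\rceil$ disjoint pairs $(i_l,j_l)\in\mathcal C_1\times\mathcal C_2$, and let $n=\lfloor N^{2/3}\rfloor$. Draw a uniformly random set $J$ of $n$ pairs, and draw $(\xi_l)_{l\in J}$ uniformly on the unit sphere of $\mathbb R^n$. Let $\Pi_s$ be the law of the unit vector
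$$u=\sum_{l\in J}|\xi_l|\,(e_{j_l}-e_{i_l})/\sqrt2.$$
Then $u'X>0$ on $\{\hat s=s\}$, and $u'X<0$ on $\{\hat s=\bar s\}$. Also $\|u-Qu\|^2\le3n/N$.

For a unit $i$ with $u_i=0$ and for $z\in[0,2\rho R]$, put
$$m=-RQg_i+\frac{z+Ru'Qg_i}{\|Qu\|^2}\,Qu.$$
This vector satisfies C-EPA, and $u'm=z$. By (3), $|u'Qg_i|\le CN^{-1/2}\le C\rho$, so (S.5) holds. Let $\Theta$ and $q_{i,u,z}$ be given by Step 1 of the proof of Lemma 1.

For $M>0$, consider the null law with mean $m$ and precision matrix $\Theta+Muu'$. Its density with respect to the alternative is a positive multiple of
$$\varphi_M(u'X-z)\,q_{i,u,z}(X)\,\ell_{i,u,z}(\Lambda).$$
Here $\varphi_M$ is the $\mathcal N(0,1/M)$ density, and $\ell_{i,u,z}$ is the likelihood ratio of $\Lambda$. Step 2 of the proof of Lemma 1, with $A=I_N+Muu'$, gives $\mathbb E|\ell_{i,u,z}-\ell_u|\le C\sqrt B\rho$ for all $M$, where
$$\ell_u=(1+M)^{B/2}\exp\Big\{-\frac M2\sum_j(u'\Lambda_j)^2\Big\}.$$

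*Step 2: mixing.* Define
$$W_s=\frac1w\int\sum_{i:u_i=0}\int_0^{2\rho R}\varphi_M(u'X-z)\,q_{i,u,z}\,\ell_{i,u,z}\,dz\,\Pi_s(du),\qquad\Psi_s=\int\ell_u\,\Pi_s(du).$$
For outcomes with $\min(n_1,n_2)<N/3$, set $W_s=0$ and $\Psi_s=1$. Summing the validity inequalities gives
$$\mathbb E\psi-\alpha\le\mathbb E|W_{\hat s}-1|+\sum_s\mathbb E\big[W_s\mathbf 1\{\hat s=\bar s\}\big].\tag{S.10}$$

Fix $N$ and let $M\to\infty$. The integral of $\varphi_M(u'X-z)$ over $z\in[0,2\rho R]$ is at most one. It tends to zero if $u'X<0$, and to one if $0<u'X<2\rho R$. Moreover, $q_{i,u,z}\le\exp(CR\|X\|+\|X\|^2/16)$, which is integrable, and $\ell_{i,u,z}$ has mean one given $X$. By dominated convergence, the last term of (S.10) tends to zero.

We next replace $W_{\hat s}$ by $\Psi_{\hat s}V(R)/w$ in four steps. Each has an $L^1$ error whose upper limit as $M\to\infty$ is $o(1)$ as $N\to\infty$.

1. Replace $q_{i,u,z}$ by $e^{-R\gamma_i}$, using (S.6).
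2. Replace $\ell_{i,u,z}$ by $\ell_u$. The error is at most $C\sqrt B\rho\,\mathbb EV(R)/w$.
3. Replace the integral of $\varphi_M$ by one. The limiting error is at most $N\Pr(\|X\|\ge2\rho R)\le Ne^{-N/2}$.
4. Restore the units with $u_i\ne0$. Each has $\Pi_s$-probability at most $n/N'$, so the error is at most $(n/N')\,\mathbb EV(R)/w$.

Since $\mathbb E|V(R)/w-1|\to0$ and $\Lambda$ is independent of $X$, it remains to show that $\mathbb E(\Psi_s-1)^2\to0$, uniformly in $s$ and $M$.

*Step 3: the second moment.* We use the method of Ingster and Suslina (2003). Let $\tilde u$ be an independent copy of $u$, built from $(\tilde J,\tilde\xi)$. Put
$$x=u'\tilde u=\sum_{l\in J\cap\tilde J}|\xi_l||\tilde\xi_l|,\qquad j=|J\cap\tilde J|.$$
A Gaussian integral gives
$$\mathbb E(\ell_u\ell_{\tilde u}\mid u,\tilde u)=\Big\{1-\frac{M^2x^2}{(1+M)^2}\Big\}^{-B/2}\le F(x):=(1-x^2)^{-B/2}.$$
As $\mathbb E\Psi_s=1$, it suffices to prove that $\mathbb EF(x)\to1$.

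Counting the subsets of $J$ that are contained in $\tilde J$ gives
$$\mathbb E2^j\le(1+n/N')^n\le e^{3N^{1/3}}.$$
The $j$ coordinates of $\xi$ in $J\cap\tilde J$ are all positive with probability $2^{-j}$, independently of their absolute values. On that event, $x$ is the inner product of $\xi$ with a vector of norm at most one that is determined by $(J,\tilde J,\tilde\xi)$. The square of one coordinate $\xi_1$ has the $\mathrm{Beta}(1/2,(n-1)/2)$ law. By rotation invariance and $B=o(n)$,
$$\mathbb EF(x)^2\le\mathbb E2^j\cdot\mathbb E(1-\xi_1^2)^{-B}=\mathbb E2^j\cdot\prod_{l=1}^B\frac{n-2l}{n-1-2l}\le2e^{3N^{1/3}}.$$

Let $t=C_1N^{-1/3}$ for a constant $C_1$. By the Cauchy–Schwarz inequality, $x>t$ requires $\sum_{J\cap\tilde J}\xi_l^2>t$ or the same inequality for $\tilde\xi$. Represent $\xi$ as a normalized Gaussian vector. Given $j\le nt/8$, each of these two events has probability at most
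$$\Pr(\chi^2_n<n/2)+\Pr(\chi_j^2>nt/2)\le e^{-n/16}+2^{j/2}e^{-nt/8}\le e^{-n/16}+e^{-nt/16}.$$
Also $\Pr(j>nt/8)\le e^{3N^{1/3}}2^{-nt/8}$. Since $nt\sim C_1N^{1/3}$, a sufficiently large $C_1$ gives $\Pr(x>t)\le e^{-4N^{1/3}}$. Hence
$$1\le\mathbb EF(x)\le F(t)+\{\mathbb EF(x)^2\,\Pr(x>t)\}^{1/2}\le F(t)+\big(2e^{-N^{1/3}}\big)^{1/2}.$$
Finally, $F(t)\to1$ because $B=o(N^{2/3})$. ∎
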